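\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\rr{{\mathbf r}}
\def\uu{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\gb{{\mathbf g}}
\def\dd{{\mathbf d}}
\def\D{{\mathbf D}}
\def\W{{\mathbf W}}
\def\Z{{\mathbf Z}}
\def\EE{{\mathbf E}}
\def\I{{\mathbf I}}
\def\alphab{{\boldsymbol\alpha}}
\def\betab{{\boldsymbol\beta}}
\def\deltab{{\boldsymbol\delta}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Real{{\mathbb R}}
\def\DD{{\mathcal D}}
\def\WW{{\mathcal W}}
\def\XX{{\mathcal X}}
\def\YY{{\mathcal Y}}
\def\sign{\operatorname{sign}}
\def\argmin{\operatornamewithlimits{arg\,min}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of Differentiability for Task-Driven Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
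\begin{abstract}
Training a dictionary for a prediction task requires the gradient of an
expected loss that depends on the dictionary through sparse codes. The codes
are not differentiable, but Mairal, Bach and Ponce proved that the expected
loss is, and gave its gradient. We present a short and self-contained proof of
their theorem. It rests on the fact that a signal is an explicit Lipschitz
function of its elastic-net residual. The signals at which the code can fail
to be differentiable therefore lie in a Lipschitz image of two hyperplanes per
dictionary element, which is a null set. No enumeration of sign patterns,
margin estimate or implicit function theorem is needed. The proof works under
weaker assumptions and also yields continuity of the gradient. It covers a
learned linear transform of the input when the transform has full row rank,
and an example shows that this condition cannot simply be dropped.
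\end{abstract}
\begin{IEEEkeywords}
Dictionary learning, elastic net, soft-thresholding, bilevel optimization.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}
\IEEEPARstart{S}{parse} codes computed over a dictionary are often used as
features for classification or regression, and it is then natural to train the
dictionary on the prediction loss. Gradient methods face an obstacle here: a
code generally has a kink wherever one of its coefficients becomes active.
Bradley and Bagnell~\cite{bradley} avoided the kinks by smoothing the penalty,
and Yang et al.~\cite{yang} differentiated the optimality conditions on the
active set. For the elastic net~\cite{zou}, Mairal, Bach and
Ponce~\cite[Proposition~1]{mbp} proved that, for data with a continuous
density, the \emph{expected} loss is differentiable at \emph{every}
dictionary. Their theorem is the subject of this paper. A multimodal version
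was later given by Bahrampour et al.~\cite{bahrampour}.

The proof in~\cite{mbp} starts from the Lipschitz continuity of the code,
quoted from~\cite{online}. For a dictionary with $p$ elements, it attaches to
each of the $3^p$ sign patterns the set of signals that satisfy the optimality
conditions with a margin~$\varepsilon$. It shows that the code is smooth on
balls of radius proportional to~$\varepsilon$ around these sets, and then uses
that the remaining signals have probability $O(\varepsilon)$. This last
estimate and the computation of the gradient are left to the reader.

Related derivatives appear in several other works. Bertrand et
al.~\cite{bertrand} differentiate a proximal fixed-point equation under a
nondegeneracy assumption, Bolte et al.~\cite{bolte} obtain set-valued
Jacobians, and Mal\'ezieux et al.~\cite{malezieux} study weak Jacobians with
respect to the dictionary. To deduce the theorem from such formulas, one must
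still show that degenerate signals are negligible for each fixed dictionary.
Statements of this kind are known from the study of degrees of freedom. Zou et
al.~\cite{zht} and Tibshirani and Taylor~\cite{tt} solve the Lasso in closed
form for each support and sign pattern, and read off exceptional hyperplanes
from these formulas. One must then check that the equations obtained are not
trivial, and that away from the hyperplanes the closed form remains optimal
under perturbation (see~\cite[Lemma~5]{tt}). Vaiter et al.~\cite{vaiter} treat
more general penalties with o-minimal geometry.

We work instead with the residual, for which the exceptional set is visible
without solving anything. The ingredients are classical. De Mol et
al.~\cite{demol} characterize the elastic net by a soft-thresholding equation.
Our Lipschitz bound is the usual strong monotonicity argument, and subtracting
two piecewise linear equations is a familiar device for complementarity
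problems~\cite{chen}. Recovering the signal from the residual is in the spirit
of Minty's parametrization~\cite{minty}, which Drusvyatskiy and
Lewis~\cite{dl} used to prove nondegeneracy under almost every linear
perturbation of a convex function.\footnote{That result does not apply
directly here. Varying a signal in $\Real^m$ only produces linear
perturbations in a subspace of $\Real^p$, which is a null set when $p>m$.} What
we claim is the resulting proof, which we have not found in the literature.

\subsection{Contributions}
\begin{itemize}
\item We derive the theorem of~\cite{mbp} from one thresholding equation, two
short lemmas and dominated convergence.
\item The same proof requires neither a continuous density nor second
derivatives of the loss, and shows that the gradient is continuous.
\item As by-products, we show that the gradient is Lipschitz under the
original assumptions, and we correct the extension to linear
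transforms~\cite[Proposition~2]{mbp}, which can fail for rank-deficient
transforms.
\end{itemize}

\subsection{Notation}
We write $\uu[j]$ for the entries of a vector $\uu$ and $\dd_j$ for the
columns of a matrix $\D$. A subscript $\Lambda$ keeps the entries, or the
columns, with index in $\Lambda$. The symbols $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices. ``Null''
refers to Lebesgue measure. Besides dominated convergence, we use one textbook
fact from measure theory: an $L$-Lipschitz map from $\Real^m$ to $\Real^m$
multiplies Lebesgue outer measure by at most $L^m$, and so maps null sets to
null sets~\cite[Chapter~2]{eg}.

Section~\ref{sec:form} recalls the setting, and Section~\ref{sec:diff} states
the theorem and its extensions. Complete proofs are in the Appendix.

\section{Task-Driven Formulation}\label{sec:form}
\subsection{Basic Formulation}
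Fix $\lambda_1,\lambda_2>0$.\footnote{The case $\lambda_1=0$, where the codes
are smooth, is treated in Section~\ref{sec:ridge}.} The code of a signal $\x$
in $\Real^m$ over a dictionary $\D$ in $\Real^{m\times p}$ is the unique
minimizer
\begin{equation}\label{eq:code}
\alphab^\star(\x,\D)=\argmin_{\alphab\in\Real^p}
\tfrac12\|\x-\D\alphab\|^2+\lambda_1\|\alphab\|_1
+\tfrac{\lambda_2}{2}\|\alphab\|^2 .
\end{equation}
A model with parameters $\W$ predicts a label or a vector $\y$ from this code,
and incurs a loss $\ell_s$. The function under study is
\begin{equation}\label{eq:f}
f(\D,\W)=\E_{\y,\x}\big[\ell_s\big(\y,\W,\alphab^\star(\x,\D)\big)\big].
\end{equation}
In~\cite{mbp}, $\W$ ranges over a convex set $\WW$, and $\D$ over the set
$\DD$ of matrices whose columns have norm at most one. Our main statement puts
no constraint on $\D$.

\subsection{Assumptions}
We need only the following.
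\begin{itemize}
\item[\bf (H1)] The pair $(\y,\x)$ takes values in a compact set
$\YY\times\XX$, and $\x$ has a density on $\Real^m$.
\item[\bf (H2)] The loss $\ell_s$ and its gradient with respect to
$(\W,\alphab)$ are continuous in $(\y,\W,\alphab)$.\footnote{As usual, this is
meant for $\W$ in an open set containing $\WW$. If $\ell_s$ is only given on
the convex set $\WW$, the same proof applies with neighborhoods taken relative
to $\WW$.}
\end{itemize}
Assumptions (A)--(C) of~\cite{mbp} ask that $\YY$ and $\XX$ be compact, that
$(\y,\x)$ have a continuous density, and that $\ell_s$ be twice continuously
differentiable. When $\YY$ is finite, the last two conditions are imposed for
each label. They imply (H1) and (H2), both for regression and for
classification.

\section{Differentiability}\label{sec:diff}
\subsection{Gradients of $f$}
From now on, $\alphab$ stands for $\alphab^\star(\x,\D)$, $\Lambda$ for its
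support, and $\rr=\x-\D\alphab$ for the residual. Let
\[
\sigma(t)=\sign(t)\max(|t|-\lambda_1,0)
\]
be soft-thresholding, applied entrywise to vectors. The optimality conditions
of~(\ref{eq:code}) give
\begin{equation}\label{eq:key}
\lambda_2\alphab=\sigma(\D^\top\rr).
\end{equation}
We call $\x$ \emph{degenerate} for $\D$ if an entry of $\D^\top\rr$ sits at a
kink of $\sigma$, that is, if $|\dd_j^\top\rr|=\lambda_1$ for some $j$.

The proof uses Eq.~(\ref{eq:key}) in two ways. Substituted into
$\x=\rr+\D\alphab$, it expresses the signal through the residual, and shows
that degenerate signals form a null set (Lemma~\ref{lem:null}). Subtracted
from its copy at another point, it bounds the change of the code, and gives
this change exactly near a nondegenerate signal (Lemma~\ref{lem:pert}).
Dominated convergence then yields the theorem of Mairal, Bach and Ponce, in
the following slightly stronger form.

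\medskip
\begin{proposition}[Gradients of the expected loss]\label{prop:main}~\\
Under (H1) and (H2), $f$ is continuously differentiable on
$\Real^{m\times p}\times\WW$, with
\begin{equation}\label{eq:grad}
\left\{
\begin{aligned}
\nabla_\W f(\D,\W)&=\E_{\y,\x}[\nabla_\W\ell_s(\y,\W,\alphab)],\\
\nabla_\D f(\D,\W)&=\E_{\y,\x}[-\D\betab\alphab^\top+\rr\betab^\top].
\end{aligned}
\right.
\end{equation}
Here $\betab$ in $\Real^p$ vanishes outside $\Lambda$, and
\begin{equation}\label{eq:beta}
\betab_\Lambda=(\D_\Lambda^\top\D_\Lambda+\lambda_2\I)^{-1}
\nabla_{\alphab_\Lambda}\ell_s(\y,\W,\alphab).
\end{equation}
\end{proposition}

\subsection{Extensions}
Nothing in this subsection is used to prove Proposition~\ref{prop:main}.

\subsubsection{Linear Transform of the Input}
A variant in~\cite{mbp} encodes $\Z\x$ in place of $\x$, where $\Z$ in
$\Real^{k\times m}$ is learned and $\D$ is in $\Real^{k\times p}$. Write
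$f(\D,\W,\Z)$ for the resulting expected loss.

\medskip
\begin{proposition}[Transforms of full row rank]\label{prop:Z}~\\
Under (H1) and (H2), $f(\D,\W,\Z)$ is differentiable wherever $\Z$ has
rank~$k$. With $\alphab$, $\rr$ and $\betab$ computed from the signal $\Z\x$,
Eq.~(\ref{eq:grad}) holds, and $\nabla_\Z f=\E_{\y,\x}[\D\betab\x^\top]$.
\end{proposition}
\medskip

Proposition~2 of~\cite{mbp} is stated without a rank condition, but is false
in that generality. Take $k=p=2$, $\lambda_1=\lambda_2=\frac18$, and let
$(y,\x)$ have a continuous density supported in $[1,2]^{1+m}$. With
$\xi=\x[1]$, define $\D$ and the rank-one matrices $\Z_t$ by
\[
\D=\begin{pmatrix}1/2&3/4\\0&1/4\end{pmatrix},\qquad
\Z_t\x=\xi\begin{pmatrix}1\\t-1\end{pmatrix}.
\]
For $|t|\le\frac12$, the code of $\Z_t\x$ is
\[
\alphab[2]=\tfrac23\,\xi\max(t,0),\qquad
\alphab[1]=\tfrac13(4\xi-1)-\alphab[2]>0 .
\]
Indeed, this vector satisfies
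\[
\D^\top(\Z_t\x-\D\alphab)-\lambda_2\alphab
=\big(\tfrac18,\ \tfrac18+\tfrac14\xi\min(t,0)\big)^\top,
\]
and the right-hand side is a subgradient of $\lambda_1\|\cdot\|_1$ at
$\alphab$. For the square loss $\frac12(y-\W\alphab)^2$ and $\W=(0,1)$, we get
\[
f(\D,\W,\Z_t)=\tfrac12\E[y^2]-\tfrac23\E[y\xi]\max(t,0)+O(t^2),
\]
which has a kink at $t=0$.

\subsubsection{Lipschitz Continuity of the Gradient}
The proof in~\cite{mbp} also asserts a quadratic remainder in the first-order
expansion of $f$. This is not part of the theorem, but the residual gives it
as well, through the next statement.

\medskip
\begin{proposition}[Lipschitz gradient]\label{prop:lip}~\\
In addition to (H1) and (H2), suppose that the density of $\x$ is bounded, and
that the Hessian of $\ell_s$ with respect to $(\W,\alphab)$ exists and is
continuous in $(\y,\W,\alphab)$. Both hold under (A)--(C). Then $\nabla f$ is
Lipschitz on $\DD\times\WW_0$ for every compact convex $\WW_0\subseteq\WW$.
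\end{proposition}

\subsubsection{The Case $\lambda_1=0$}\label{sec:ridge}
Here $\sigma$ is the identity and has no kink. Eq.~(\ref{eq:exact}) of the
Appendix then holds for every signal with $\Lambda=\{1,\ldots,p\}$, and
Proposition~\ref{prop:main} follows with this choice of $\Lambda$. If $\D$ has
no zero column, the proof of Lemma~\ref{lem:null} shows that this $\Lambda$ is
almost surely the support of $\alphab$, so the formulas are unchanged. At a
zero column the support would be the wrong choice. For $m=p=1$ and
$\ell_s=\alpha$, one has $f=D\,\E[x]/(D^2+\lambda_2)$, whose derivative at
$D=0$ is $\E[x]/\lambda_2$, although the support is empty.

\section{Conclusion}
The map from signals to codes is implicit and may have exponentially many
pieces, whereas the map from residuals to signals is given by one formula.
Working with the latter removes the case analysis from the differentiability
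theorem of~\cite{mbp}. It also isolates the role of the density: the encoded
signal must avoid one null set for each dictionary, and a rank-deficient
transform can prevent this.

\appendix[Proofs and Lemmas]
The two lemmas below concern the elastic net alone and involve no probability.

\medskip
\begin{lemma}[Degenerate signals are negligible]\label{lem:null}~\\
Eq.~(\ref{eq:key}) holds, and for every $\D$, the signals that are degenerate
for $\D$ form a null set.
\end{lemma}
\medskip
\begin{IEEEproof}
By subgradient optimality in~(\ref{eq:code}), the number
$\dd_j^\top\rr-\lambda_2\alphab[j]$ equals $\lambda_1\sign(\alphab[j])$ if
$\alphab[j]\ne0$, and lies in $[-\lambda_1,\lambda_1]$ otherwise. In both
cases $\sigma(\dd_j^\top\rr)=\lambda_2\alphab[j]$, which is
Eq.~(\ref{eq:key}). Hence
\[
\x=\Phi(\rr),\quad\text{where}\quad
\Phi(\vv)=\vv+\lambda_2^{-1}\D\,\sigma(\D^\top\vv).
\]
A degenerate signal thus belongs to the image under $\Phi$ of one of the $2p$
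sets $\{\vv:\dd_j^\top\vv=\pm\lambda_1\}$. Each of these is a hyperplane or is
empty, and $\Phi:\Real^m\to\Real^m$ is Lipschitz, so their images are null.
\end{IEEEproof}

\medskip
\begin{lemma}[Perturbation of the code]\label{lem:pert}~\\
Let $\alphab'$ and $\rr'$ be the code and the residual at a second point
$(\x',\D')$. Set $\EE=\D'-\D$, $\deltab=\alphab'-\alphab$ and
\[
\gb=\EE^\top\rr'+\D^\top(\x'-\x-\EE\alphab').
\]
\begin{enumerate}
\item We have $\lambda_2\|\deltab\|\le\|\gb\|$, and $\alphab^\star$ is
Lipschitz on bounded sets.
\item If $\x$ is nondegenerate for $\D$ and $(\x',\D')$ is close enough to
$(\x,\D)$, then $\alphab'$ has support $\Lambda$, and
\begin{equation}\label{eq:exact}
(\D_\Lambda^\top\D_\Lambda+\lambda_2\I)\,\deltab_\Lambda=\gb_\Lambda .
\end{equation}
\end{enumerate}
\end{lemma}
\medskip
\begin{IEEEproof}
Put $\uu=\D^\top\rr$ and $\uu'=\D'^\top\rr'$. From Eq.~(\ref{eq:key}) and
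$\rr'-\rr=\x'-\x-\EE\alphab'-\D\deltab$, we get
\[
\lambda_2\deltab=\sigma(\uu')-\sigma(\uu),\qquad
\uu'-\uu=\gb-\D^\top\D\deltab .
\]

1) As $\sigma$ is nondecreasing and $1$-Lipschitz, $\lambda_2\deltab[j]$ lies
between $0$ and $\uu'[j]-\uu[j]$. Therefore
\[
\lambda_2\|\deltab\|^2\le\deltab^\top(\uu'-\uu)
=\deltab^\top\gb-\|\D\deltab\|^2\le\|\deltab\|\,\|\gb\| .
\]
Comparing $\alphab'$ with $0$ in~(\ref{eq:code}) gives
$\|\rr'\|^2+\lambda_2\|\alphab'\|^2\le\|\x'\|^2$, so
$\|\gb\|=O(\|\EE\|+\|\x'-\x\|)$ uniformly on bounded sets.

2) By 1), $\uu'\to\uu$ as $(\x',\D')\to(\x,\D)$. Since no $\uu[j]$ is a kink,
$\sigma$ vanishes near $\uu[j]$ for $j\notin\Lambda$, and is nonzero with
slope one near $\uu[j]$ for $j\in\Lambda$. So the support is unchanged, and
$\lambda_2\deltab_\Lambda=(\uu'-\uu)_\Lambda
=\gb_\Lambda-\D_\Lambda^\top\D_\Lambda\deltab_\Lambda$.
\end{IEEEproof}

\medskip
It remains to take expectations.

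\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
Fix $(\D,\W)$, and consider the loss of one sample,
\[
F(\D',\W')=\ell_s\big(\y,\W',\alphab^\star(\x,\D')\big).
\]
By (H1) and Lemma~\ref{lem:null}, $\x$ is almost surely nondegenerate for
$\D$. For such an $\x$, apply Lemma~\ref{lem:pert} with $\x'=\x$ and
$\EE\to0$. Eqs.~(\ref{eq:beta}) and~(\ref{eq:exact}) give
\begin{align*}
\nabla_\alphab\ell_s(\y,\W,\alphab)^\top\deltab
&=\betab^\top\gb
=\langle\EE,\ \rr'\betab^\top-\D\betab\alphab'^\top\rangle\\
&=\langle\EE,\ \rr\betab^\top-\D\betab\alphab^\top\rangle+o(\|\EE\|),
\end{align*}
because $\alphab'\to\alphab$ and $\rr'\to\rr$. Since $\deltab=O(\|\EE\|)$, the
first-order expansion of $\ell_s$ shows that $F$ is differentiable at
$(\D,\W)$. Its gradient $G$ is the pair of integrands in Eq.~(\ref{eq:grad}),
which are Borel functions of $(\y,\x)$ as $\alphab^\star$ is continuous.

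By Lemma~\ref{lem:pert}, (H2) and the compactness of $\YY\times\XX$, the
function $F$ is $L$-Lipschitz on a ball around $(\D,\W)$, where neither $L$
nor the ball depends on $(\y,\x)$. Writing $\Delta=(\D'-\D,\W'-\W)$, the
quotient
\[
\frac{F(\D',\W')-F(\D,\W)-\langle G,\Delta\rangle}{\|\Delta\|}
\]
is thus almost surely bounded by $2L$ and tends to $0$ with $\Delta$. By
dominated convergence, so does its expectation. Hence $f$ is differentiable at
$(\D,\W)$ with gradient $\E[G]$, which is Eq.~(\ref{eq:grad}).

Finally, for nondegenerate $\x$ the support is locally constant, so the
integrands in Eq.~(\ref{eq:grad}) are continuous at $(\D,\W)$. They are
uniformly bounded near this point, since
$\|\betab\|\le\|\nabla_\alphab\ell_s\|/\lambda_2$. Dominated convergence shows
that $\nabla f$ is continuous.
\end{IEEEproof}

\medskip
The main theorem is now proved. The last two proofs concern the extensions.

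\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:Z}]
The preimage of a null set under a surjective linear map is null, so $\Z\x$ is
almost surely nondegenerate for $\D$. Repeat the preceding proof, applying
Lemma~\ref{lem:pert} to the signals $\Z\x$ and $\Z'\x$. The only change is
that $\betab^\top\gb$ gains the term
$\betab^\top\D^\top(\Z'-\Z)\x=\langle\Z'-\Z,\D\betab\x^\top\rangle$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:lip}]
All constants below are uniform over $\YY\times\XX$ and $\DD\times\WW_0$. With
the index set $\Lambda$ frozen in Eq.~(\ref{eq:beta}), the integrands in
Eq.~(\ref{eq:grad}) are sums of products of bounded Lipschitz functions of
$(\D,\W)$. It is therefore enough to prove that
$\PP(\Lambda'\ne\Lambda)=O(\|\EE\|)$, where $\Lambda'$ is the support of
$\alphab^\star(\x,\D')$.

By Lemma~\ref{lem:pert}, there is a constant $C$ such that
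$\|\D'^\top\rr'-\D^\top\rr\|\le\varepsilon$ with $\varepsilon=C\|\EE\|$. We may
assume $\varepsilon\le\lambda_1/2$, since probabilities are at most one. Let
$R$ bound the norm on $\XX$, so that $\|\rr\|\le R$. If the supports differ at
$j$, then $\dd_j^\top\rr$ is within $\varepsilon$ of $\pm\lambda_1$, which
forces $\|\dd_j\|\ge\lambda_1/(2R)$. Thus $\rr$ lies in the ball of radius $R$
and in one of at most $2p$ slabs, independent of $\x$, of width at most
$4R\varepsilon/\lambda_1$. This set has volume $O(\varepsilon)$. So does its
image under $\Phi$, whose Lipschitz constant is at most $1+p/\lambda_2$. Since
$\x=\Phi(\rr)$ has a bounded density,
$\PP(\Lambda'\ne\Lambda)=O(\varepsilon)$.
\end{IEEEproof}

\end{document}
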